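\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\QQQ}{\mathcal{Q}}
\DeclareMathOperator{\UXP}{\mathbb{P}^{\mathrm{X}}}
\DeclareMathOperator{\UXE}{\mathbb{E}^{\mathrm{X}}}
\DeclareMathOperator{\URP}{\mathbb{P}^{\mathrm{R}}}
\DeclareMathOperator{\URE}{\mathbb{E}^{\mathrm{R}}}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Exchangeability and randomness for finite sequences
  in hypergraphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
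\maketitle

\begin{abstract}
  Vovk showed that, for $N$ observations,
  exchangeability and randomness (being IID)
  differ by a factor of at most $N^N/N!$.
  This paper finds how far such an exponential bound extends
  among hypergraphical models,
  in which an observation consists of $m$ discrete variables
  and the data are summarized by their margins on given clusters of variables.
  If the variables have infinitely many values,
  the optimal factor is exponential in $N$ for junction-tree models
  and is $N^{\Theta(N)}$ for every other fixed model.
  It is $N^{(m/k-1+o(1))N}$
  for the model of all $k$-way interactions, $2\le k<m$,
  and for cycles (where $k=2$).
  If each variable has $K<\infty$ values, the factor is polynomially bounded.
  However, for the model of all $(m-1)$-way interactions, $m\ge3$,
  its degree of growth is $2^{\Theta(d)}$ as $K\to\infty$,
  where $d$ is the number of free parameters,
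  instead of the usual $d/2$.
\end{abstract}

\section{Introduction}

This paper is about the price of replacing an IID assumption
by the corresponding assumption of symmetry
when the number $N$ of observations is fixed.
Following Vovk \cite{Vovk:2026}, we refer to being IID as randomness.
He showed that the largest expectation of a nonnegative function
under exchangeability
is at most $N^N/N!$ times its largest expectation under randomness.
This factor is attained if there are at least $N$ possible observations.
For a fixed finite observation space the optimal factor is $\Theta(N^{d/2})$,
where $d$ is the number of free parameters.

Since these constants are optimal, the room for improvement lies in their scope,
and the conclusion of \cite{Vovk:2026} suggests
asking the same questions about other repetitive structures.
We do so for the hypergraphical models
of \cite[Part~IV]{Vovk/etal:2022} and \cite{Fedorova/etal:2013}.
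Here an observation consists of $m$ discrete variables,
and the data are summarized by their marginal tables
on given clusters of variables.
Randomness becomes IID sampling from a hierarchical log-linear model.
Exchangeability becomes the assumption
that data sequences with the same margins are equally likely.
This is the assumption used by exact conditional tests
for contingency tables \cite{Diaconis/Sturmfels:1998}
and by hypergraphical conformal predictors \cite{Fedorova/etal:2013}.

Section~\ref{sec:de-Finetti} gives the definitions
and recalls why the two assumptions are equivalent for infinite sequences.
In Sect.~\ref{sec:finite} we turn to the optimal factor $C_N$
for sequences of length $N$.
We obtain the general bound $C_N\le N^{\rho N}/N!$,
where $\rho$ is the fractional covering number of the family of clusters;
Vovk's bound is the case $\rho=1$.
For junction-tree (decomposable) models
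the behaviour found in \cite{Vovk:2026} persists:
$C_N$ is exponential if the variables have infinitely many values,
and is $\Theta(N^{d/2})$ if they have finitely many.
These facts follow from standard tools.
The section ends with a discussion of earlier work.

The main results are the examples in Sect.~\ref{sec:tight}.
In Sect.~\ref{subsec:infinite} the variables have infinitely many values.
We will see that the exponential bound then fails
for \emph{every} model that is not a junction-tree model.
Moreover, the general bound has the right leading term on the logarithmic scale
for a class of models that includes the cycles
and the models of all $k$-way interactions, $2\le k<m$.
For three variables with pairwise interactions, for example,
there is a set $A$ consisting of the permutations of $N$ distinct observations
that can have probability 1 under exchangeability,
and whose largest probability under randomness is
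\[
  N^{-N/2+o(N)}.
\]

In Sect.~\ref{subsec:finite} each variable has $K<\infty$ values.
The factor $C_N$ is then polynomially bounded,
but counting parameters no longer gives its degree of growth.
Outside the junction-tree models the degree is at least exponential in $K$,
whereas $d$ is polynomial in $K$.
For the model of all $(m-1)$-way interactions, $m\ge3$,
it is $2^{\Theta(d)}$ as $K\to\infty$.

Section~\ref{sec:conclusion} lists the questions left open,
and two technical constructions are given
in Appendices~\ref{app:valves} and~\ref{app:reuse}.

\section{De Finetti's theorem for hypergraphical models}
\label{sec:de-Finetti}

Let $V:=\{1,\dots,m\}$ be a set of \emph{variables},
each taking values in a countable set $\mathbf{X}$
of size $K\in\{2,3,\dots,\infty\}$.
The \emph{observation space} is $\mathbf{Z}:=\mathbf{X}^V$.
Values of different variables are regarded as different,
and $z_c$ is the projection of $z\in\mathbf{Z}$ onto $c\subseteq V$.
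A \emph{model} is a family $\HHH$ of $r$ non-empty subsets of $V$,
called \emph{clusters},
which cover $V$ and none of which contains another.
In the \emph{graph} of the model,
two distinct variables are adjacent if some cluster contains both.
The model is fixed, and constants in asymptotic notation may depend on it.

A \emph{signed table} is a function $f:\mathbf{Z}\to\R$ with finite support,
and a \emph{table} is a nonnegative signed table.
Its \emph{size} is the sum of its entries.
For $c\subseteq V$, the \emph{margin} $f_c$ is the image of $f$ under projection,
$f_c(x):=\sum_{z:z_c=x}f(z)$.
We write $f\sim f'$ if $f_c=f'_c$ for all $c\in\HHH$.
If $w$ is a table and $w\sim f$,
then $w$ only involves values that occur in the support of $f$.

Counting the occurrences of each observation in a data sequence
gives an integer table.
For an integer table $u$ of size $N$,
the \emph{orbit} of $u$ is the set of sequences in $\mathbf{Z}^N$
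whose table is $u$.
The \emph{fibre} $\Phi(u)$ is the finite set of sequences
whose table $u'$ satisfies $u'\sim u$.
A probability measure on $\mathbf{Z}^N$ is \emph{$\HHH$-exchangeable}
if it gives equal probabilities to sequences in the same fibre.
A probability measure on $\mathbf{Z}^{\infty}$ is $\HHH$-exchangeable
if the distribution of the first $N$ observations is so for each $N$.

For a probability measure $Q$ on $\mathbf{Z}$ and a table $w$,
set $Q[w]:=\prod_z Q(z)^{w(z)}$, with $0^0:=1$.
Let $\QQQ$ be the set of all $Q$ for which $Q^{\infty}$ is $\HHH$-exchangeable;
in other words, $Q[u]=Q[u']$ for all integer tables $u\sim u'$.
It contains all distributions of the log-linear form
$Q(z)=\prod_{c\in\HHH}\psi_c(z_c)$ and their limits
(see \cite{Geiger/etal:2006} for the converse when $K<\infty$).
The \emph{assumption of randomness} is that the observations
are drawn independently from some $Q\in\QQQ$.

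For a measurable function $F:\mathbf{Z}^N\to[0,\infty]$, $N\le\infty$, define
\[
  \UXE(F):=\sup_R\int F\,\mathrm{d}R,
  \qquad
  \URE(F):=\sup_{Q\in\QQQ}\int F\,\mathrm{d}Q^N,
\]
where the first supremum is over the $\HHH$-exchangeable $R$.
We write $\UXP(A)$ and $\URP(A)$ when $F$ is the indicator function of $A$.
For $\HHH=\{V\}$ these are the definitions of \cite{Vovk:2026}.

For $N=\infty$ we have $\UXE=\URE$ in every model.
Representations of this kind are well known \cite{Lauritzen:1988},
and here is a short argument.
An $\HHH$-exchangeable $R$ is exchangeable,
and so $R=\int Q^{\infty}\mu(\mathrm{d}Q)$ by de Finetti's theorem.
If $u\sim u'$ are integer tables, then $2u\sim u+u'\sim2u'$, which implies
\[
  \int\bigl(Q[u]-Q[u']\bigr)^2\mu(\mathrm{d}Q)=0.
\]
There are only countably many pairs $(u,u')$, and so $\mu(\QQQ)=1$.

\section{Finite sequences of observations}
\label{sec:finite}

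From now on $N$ is finite, and $C_N$ is the smallest constant such that
\[
  \UXE(F)\le C_N\URE(F)
  \quad\text{for all }F:\mathbf{Z}^N\to[0,\infty].
\]

\subsection{A general inequality}

For a table $w$, set
\[
  S(w):=-\sum_z w(z)\ln w(z).
\]
If $w$ has size $N$, then $S(w)=NH(w/N)-N\ln N$,
where $H$ is the Shannon entropy.
Let $\hat S(u)$ be the maximum of $S(w)$ over all tables $w\sim u$,
integer or not.
The following lemma is the usual duality
between maximum likelihood and maximum entropy.

\begin{lemma}\label{lem:duality}
  For each integer table $u$ of size $N$,
  \begin{equation}\label{eq:duality}
    \URP(\Phi(u))=\left|\Phi(u)\right|N^{-N}\e^{-\hat S(u)},
  \end{equation}
  and $C_N$ is the supremum of $1/\URP(\Phi(u))$ over such $u$.
\end{lemma}

\begin{proof}
  The tables $w\sim u$ form a rational polytope.
  If $w$ is a rational point of it and $Q\in\QQQ$,
  clearing denominators and applying the Gibbs inequality give
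  \[
    Q[u]=Q[w]\le\prod_z(w(z)/N)^{w(z)}=N^{-N}\e^{-S(w)}.
  \]
  Rational points are dense, and so we have ``$\le$'' in \eqref{eq:duality}.

  Let $\hat w$ maximize $S$ on the polytope, and set $Q:=\hat w/N$.
  Since $-x\ln x$ has infinite derivative at 0,
  all tables in the polytope are supported by $\supp\hat w$.
  Suppose $w'\sim w''$ are any tables and $w'$ is supported by $\supp\hat w$.
  Then $\hat w+\epsilon(w''-w')$ is in the polytope for small $\epsilon>0$.
  Hence $w''$ is also supported by $\supp\hat w$,
  small $\epsilon<0$ are also allowed,
  and differentiating $S$ at $\epsilon=0$ gives $Q[w']=Q[w'']$.
  If neither table is supported by $\supp\hat w$, both sides are 0.
  Therefore, $Q\in\QQQ$ and $Q[u]=Q[\hat w]=N^{-N}\e^{-\hat S(u)}$.

  Finally, $\UXE(F)$ is the supremum of the averages of $F$ over fibres,
  and $\URE(F)$ is at least $\URP(\Phi(u))$
  times the average of $F$ over $\Phi(u)$.
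  Equality holds when $F$ is the indicator function of $\Phi(u)$.
\end{proof}

For an integer table $u$ of size $N$ (on any space), let
\[
  M(u):=\frac{N!}{N^N}\prod_z\frac{u(z)^{u(z)}}{u(z)!}
\]
be the probability of its orbit under $(u/N)^N$. Then
\begin{equation}\label{eq:M}
  \max\left\{N!/N^N,\;(N+1)^{-\left|\supp u\right|}\right\}\le M(u)\le1.
\end{equation}
The first lower bound is the one used in \cite{Vovk:2026},
and the second is standard in the method of types
\cite[Sect.~11.1]{Cover/Thomas:2006}.
The orbit of $u$ has $M(u)N^N\e^{S(u)}$ elements,
and so \eqref{eq:duality} implies
\begin{equation}\label{eq:core}
  \frac{1}{\URP(\Phi(u))}\le\frac{\e^{\hat S(u)-S(u)}}{M(u)}.
\end{equation}
Let us say that $u$ is \emph{isolated}
if no other integer table $u'$ satisfies $u'\sim u$.
For an isolated $u$ the fibre coincides with the orbit,
and \eqref{eq:core} is an equality.

The \emph{fractional covering number} $\rho$
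is the minimum of $\sum_{c\in\HHH}x_c$ over the weights $x_c\ge0$
such that $\sum_{c\ni v}x_c\ge1$ for all $v\in V$.

\begin{proposition}\label{prop:upper}
  For any model and any $K$, we have $C_N\le N^{\rho N}/N!$.
\end{proposition}

\begin{proof}
  Shearer's inequality \cite{Chung/etal:1986}, in its fractional form,
  says that $H(P)\le\sum_c x_cH(P_c)$
  for any finitely supported distribution $P$ and any such weights.
  For optimal weights and a table $w\sim u$ it gives
  \[
    H(w/N)\le\sum_c x_cH(u_c/N)\le\rho H(u/N).
  \]
  As $H(u/N)\le\ln N$, we obtain $\hat S(u)-S(u)\le(\rho-1)N\ln N$.
  It remains to apply \eqref{eq:M} and \eqref{eq:core}.
\end{proof}

\subsection{Junction-tree models}

We call $\HHH$ a \emph{junction-tree model}
if its clusters can be ordered as $c_1,\dots,c_r$ so that, for each $i>1$,
the set $s_i:=c_i\cap(c_1\cup\dots\cup c_{i-1})$
is contained in one of $c_1,\dots,c_{i-1}$.
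Set $s_1:=\emptyset$.
For any model with $K<\infty$, the \emph{number of free parameters} $d$
is the rank of the linear map $f\mapsto(f_c)_{c\in\HHH}$ minus 1.
For a junction-tree model,
$d=\sum_i(K^{\left|c_i\right|}-K^{\left|s_i\right|})$
\cite[Chap.~4]{Lauritzen:1996}.

\begin{proposition}\label{prop:junction}
  For a junction-tree model with $r$ clusters, $C_N\le(N^N/N!)^r$.
  If $K=\infty$, then $\ln C_N\sim rN$.
  If $K<\infty$ is fixed, then $C_N=\Theta(N^{d/2})$.
\end{proposition}

\begin{proof}
  We use two classical formulas \cite[Chap.~4]{Lauritzen:1996}.
  Filling in the variables cluster by cluster shows that
  \[
    \left|\Phi(u)\right|
    =\prod_{i=1}^r\frac{\prod_x u_{s_i}(x)!}{\prod_x u_{c_i}(x)!}.
  \]
  By the chain rule, the largest entropy $H(w/N)$ of a table $w\sim u$
  is $\sum_i(H(u_{c_i}/N)-H(u_{s_i}/N))$.
  Therefore, \eqref{eq:duality} becomes
  \begin{equation}\label{eq:junction}
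    \URP(\Phi(u))=\prod_{i=1}^r\frac{M(u_{c_i})}{M(u_{s_i})},
  \end{equation}
  and the first statement follows from \eqref{eq:M}.

  Suppose $K=\infty$, and set $n:=\lceil N^{1/r}\rceil$.
  With $g\in\{1,\dots,n\}^r$ associate the observation
  in which variable $v$ has the value $(g_i)_{i:v\notin s_i}$,
  and let $u$ consist of the observations associated with $N$ different $g$.
  No cluster is contained in any $s_i$,
  and so the projection onto any cluster determines $g$.
  Hence $M(u_{c_i})=N!/N^N$.
  The support of $u_{s_i}$ has at most $n^{r-1}$ elements,
  and so $M(u_{s_i})=\e^{-o(N)}$ by \eqref{eq:M}.
  This gives $\ln C_N\ge rN-o(N)$.

  Suppose $K<\infty$.
  Fixing the values on $s_i$ splits $u_{c_i}$ into $K^{\left|s_i\right|}$ rows
  of $L:=K^{\left|c_i\setminus s_i\right|}$ entries,
  and the $i$th factor in \eqref{eq:junction}
  is the product of $M$ over the non-zero rows.
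  By Stirling's formula each row contributes $\Omega(N^{-(L-1)/2})$.
  This is the exact order when the entries of $u$ are as equal as possible.
\end{proof}

\subsection{Earlier work on tables with given margins}

Inequalities of the type $\UXE\le C\URE$ are closely related
to what is called de Finetti reductions.
Bardet, Lancien, and Nechita \cite{Bardet/etal:2018} prove such reductions,
with polynomial factors for finite alphabets,
for several kinds of symmetry.
These include Markov exchangeability and the model with two disjoint clusters.
I am not aware of earlier estimates of $C_N$ outside the junction-tree models.

In view of \eqref{eq:core},
we are looking for margins that admit a fractional table of large entropy
but very few integer tables.
It is well known that fractional and integer tables can behave differently.
Vlach \cite{Vlach:1986} gave two-way margins of a three-way table
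that have a fractional but no integer solution.
De Loera and Onn \cite{DeLoera/Onn:2006} showed that such margins
can encode any bounded integer program.
Sullivant \cite{Sullivant:2005} constructed models
in which the fractional and integer bounds on one entry differ
by an amount exponential in the number of variables.
Our examples rely on the same phenomenon,
and qualitative versions of them for three variables
could presumably be derived from \cite{DeLoera/Onn:2006}.
Matching Proposition~\ref{prop:upper} requires more:
the fractional table must almost attain Shearer's bound,
and we can only afford $o(N)$ auxiliary observations
to exclude the competing integer tables.

\begin{remark}
  For three variables with pairwise interactions,
  the obvious analogue of the extremal example in \cite{Vovk:2026}
  is a Latin square of order $n$, with $N=n^2$ and all margins equal to 1.
  There are $((1+o(1))n/\e^2)^N$ Latin squares
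  \cite[Chap.~17]{vanLint/Wilson:2001},
  and the largest entropy is $3\ln n$.
  So \eqref{eq:duality} gives $\URP(\Phi(u))=\e^{-3N+o(N)}$,
  which is only exponentially small.
\end{remark}

\section{Lower bounds and tightness}
\label{sec:tight}

Let $k$ be the size of the largest cluster.
We will say that the model is \emph{well connected} if $k<m$
and its graph remains connected
whenever we delete either the variables of one cluster
or any set of fewer than $k$ variables.
Examples are the model $\HHH_{m,k}$ of \emph{all $k$-way interactions},
$2\le k<m$, whose clusters are all the $k$-element subsets of $V$,
and the models whose clusters are the edges of a cycle
or of a 3-connected graph.
We always have $\rho\ge m/k$.
Equality holds for $\HHH_{m,k}$, for cycles,
and for graphs that have a perfect matching.

\subsection{The case of infinite $\mathbf{Z}$}
\label{subsec:infinite}

\begin{theorem}\label{thm:infinite}
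  Suppose $K=\infty$ and the model is well connected.
  For each sufficiently large $N$ there are $N$ distinct observations
  such that the set $A\subseteq\mathbf{Z}^N$ of their permutations satisfies
  \[
    \UXP(A)=1,
    \qquad
    \ln\URP(A)\le-\left(\frac mk-1\right)N\ln N+O(N\ln\ln N).
  \]
  If, in addition, $\rho=m/k$, then
  \[
    \ln C_N=(\rho-1)N\ln N+O(N\ln\ln N).
  \]
\end{theorem}

The idea is easiest to see for $\HHH_{3,2}$.
A table supported by the plane $z_1+z_2+z_3=0$ in $\Z^3$
is determined by its margins, even among fractional tables.
Take a large piece of this plane and spread it over a slab
whose thickness is a small fraction of its width.
This makes the entropy almost as large as possible,
but it changes the margins only near the boundary of the piece.
We compensate for the change by adding small devices, to be called valves,
that can be half open but cannot be fully open.
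Fractional tables can use them, whereas integer tables cannot.
The valves are a fractional counterpart of the absorbers
used for decomposing graphs \cite{Barber/etal:2016}.

\begin{lemma}\label{lem:valve}
  Suppose $K=\infty$ and the model is well connected.
  There is a constant $B$ with the following property.
  Let $z\in\mathbf{Z}$,
  and let a finite set of values, including those of $z$, be already in use.
  We can choose finitely many other values, called \emph{fresh},
  and a signed table $\kappa\sim0$ with entries in $\{0,\pm1,\pm2\}$
  and $\left|\supp\kappa\right|\le B$
  so that the following holds,
  an observation being called \emph{new} if it contains a fresh value.
  \begin{enumerate}[(a)]
  \item
    $\kappa(z)=\pm1$, and the sign can be prescribed.
    Every other $y\in\supp\kappa$ is new,
    and each $y_v$ is either fresh or equal to $z_v$.
  \item
    Each of the numbers $1,-1,2,-2$ equals $\kappa(y)$ for some new $y$.
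    If no variable belongs to all clusters,
    such a $y$ can be chosen to consist of fresh values only.
  \item
    Let $f$ be a signed table
    that vanishes on the new observations outside $\supp\kappa$,
    and let $w\sim f$ be a table.
    Then there is $\theta\in\R$ such that $w=f+\theta\kappa$
    on all new observations.
  \end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{app:valves}.
We call $\kappa$ a \emph{valve attached at $z$},
and $\supp\kappa\setminus\{z\}$ is its \emph{body}.

We will use many valves at once.
Start from a finite set of \emph{original} values,
and call the observations composed of them original.
Attach valves $\kappa_1,\dots,\kappa_J$ one after another,
each with its own fresh values,
and each at an original observation or in the body of an earlier valve.
Their bodies are disjoint.
Suppose a signed table $f$ is supported
by the original observations and the bodies.
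Then every table $w\sim f$ has the form
\begin{equation}\label{eq:many}
  w=f+\sum_{j}\theta_j\kappa_j+h,
\end{equation}
where $h\sim0$ is supported by the original observations.
This is clear for $J=0$.
For $J>0$, part (c) gives $w=f+\theta_J\kappa_J$
on the observations that are new for the last valve.
We remove this common part from $w$ and $f+\theta_J\kappa_J$
and apply induction.

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
  Take $\mathbf{X}:=\Z$.
  Let $1\le\ell\le n$ be integers, to be chosen at the end.

  \emph{Step 1: a table determined by its margins.}
  Lov\'asz, Saks, and Schrijver \cite{Lovasz/etal:1989} proved
  that for a $k$-connected graph on $m>k$ vertices
  there are vectors $a_1,\dots,a_m\in\R^{m-k}$,
  any $m-k$ of which are linearly independent,
  such that $a_v\perp a_{v'}$ whenever $v\ne v'$ are not adjacent.
  (For $\HHH_{3,2}$ we can take $a_1=a_2=a_3=1$.)

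  The vectors can be made rational.
  For $v=1,\dots,m$ in turn, take a rational approximation to $a_v$
  and project it onto the orthogonal complement of the rational vectors
  already chosen for the earlier non-neighbours of $v$.
  As $v$ has fewer than $m-k$ non-neighbours,
  their original vectors are linearly independent,
  and so the result tends to $a_v$ as the approximations improve.
  Linear independence is preserved under small perturbations.

  Consider the lattice
  \[
    \Lambda:=\Bigl\{z\in\Z^V:\sum_v z_va_v=0\Bigr\}.
  \]
  Any $k$ coordinates of a rational solution to $\sum_v z_va_v=0$
  can be chosen freely and determine the others.
  In particular, $\Lambda$ has a basis $b_1,\dots,b_k$.
  Let $u_0$ be the indicator function of the box
  \[
    \bigl\{x_1b_1+\dots+x_kb_k:x_1,\dots,x_k\in\{1,\dots,n\}\bigr\}.
  \]
  The only table $w\sim u_0$ is $u_0$ itself.
  We check this by the additivity argument of discrete tomography
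  \cite{Fishburn/etal:1991}.
  Each non-zero term in the expansion of $q(z):=\|\sum_v z_va_v\|_2^2$
  involves only variables from one cluster.
  Hence $\sum_z w(z)q(z)=\sum_z u_0(z)q(z)=0$,
  and $w$ is supported by $\Lambda$.
  The projection onto a cluster of size $k$ is injective on $\Lambda$,
  and so $w=u_0$.

  \emph{Step 2: spreading the table.}
  Fix an integer $D\ge1$ such that, for each cluster $c$,
  the projection of $\Lambda$ onto $c$ contains $D\Z^c$.
  Let $\bar w$ be the average of the $\ell^m$ translates of $u_0$
  by the vectors $D\xi$, $\xi\in\{1,\dots,\ell\}^V$.
  For a given $z$, at most $\ell^k$ of these $\xi$
  satisfy $z-D\xi\in\Lambda$.
  Therefore, $\bar w\le\ell^{k-m}$ and
  \begin{equation}\label{eq:spread}
    S(\bar w)\ge(m-k)n^k\ln\ell.
  \end{equation}

  Let us measure a signed table $f$ by $\|f\|:=\sum_z\lceil|f(z)|\rceil$.
  This quantity is subadditive
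  and does not increase when we pass to the image of $f$ under a map.
  Fix a cluster $c$.
  For each $\xi$ there is $\lambda\in\Lambda$ with $\lambda_c=D\xi_c$
  whose coordinates in the basis $b_1,\dots,b_k$ are $O(\ell)$.
  Translating $u_0$ by $\lambda$ and by $D\xi$ gives the same margin on $c$.
  Hence $(\bar w-u_0)_c$ is the margin of a signed table on $\Lambda$
  that is bounded by 1 in absolute value
  and vanishes except within distance $O(\ell)$ of the boundary of the box.
  We obtain
  \begin{equation}\label{eq:boundary}
    \|(\bar w-u_0)_c\|=O(\ell n^{k-1}),
    \qquad c\in\HHH.
  \end{equation}

  \emph{Step 3: a small signed table with the same margins as $\bar w-u_0$.}
  For $T\subseteq V$, let $f^T$ be the image of $\bar w-u_0$
  under the map that resets the variables outside $T$ to 0, and set
  \[
    f^{[T]}:=\sum_{T'\subseteq T}(-1)^{\left|T\setminus T'\right|}f^{T'}.
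  \]
  By M\"obius inversion, $\bar w-u_0=\sum_{T\subseteq V}f^{[T]}$.
  If $v\in T\setminus c$, the margin of $f^{[T]}$ on $c$ is zero,
  since the terms whose sets $T'$ differ only in $v$ cancel.
  Let $\gamma$ be the sum of $f^{[T]}$
  over the sets $T$ that are contained in some cluster.
  The omitted terms have zero margins on all clusters,
  and each $f^{T'}$ occurring in $\gamma$
  is an image of one of the margins in \eqref{eq:boundary}.
  Therefore,
  \begin{equation}\label{eq:gamma}
    \gamma\sim\bar w-u_0,
    \qquad
    \|\gamma\|=O(\ell n^{k-1}).
  \end{equation}

  \emph{Step 4: attaching the valves.}
  Declare the values occurring in $u_0$, $\bar w$, and $\gamma$ to be original.
  At each $z\in\supp\gamma$ attach $2\lceil|\gamma(z)|\rceil$ valves
  whose sign at $z$ is that of $\gamma(z)$.
  Denote all these valves by $\kappa_j$ and their points of attachment by $z_j$.
  Let $t_j$ be the indicator function
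  of the part of the body of $\kappa_j$ where $\kappa_j<0$, and set
  \[
    u:=u_0+\sum_j t_j.
  \]
  This is a table of zeros and ones of size $n^k+O(\ell n^{k-1})$.

  On the body of $\kappa_j$, the entries of $t_j+\theta\kappa_j$
  are $\theta$, $2\theta$, $1-\theta$, and $1-2\theta$.
  They all lie in $[0,1]$ if $\theta\in[0,1/2]$,
  and they are all nonnegative integers only if $\theta=0$.
  So if we represent an integer table $u'\sim u$ as in \eqref{eq:many},
  with $f:=u$, all $\theta_j$ vanish.
  Then $u_0+h$ is a table with the same margins as $u_0$,
  and $h=0$ by Step~1.
  We can see that $u$ is isolated.

  On the other hand, take
  $\theta_j:=|\gamma(z_j)|/(2\lceil|\gamma(z_j)|\rceil)\in[0,1/2]$ and
  \[
    w:=\bar w-\gamma+\sum_j(t_j+\theta_j\kappa_j).
  \]
  On the original observations the valves cancel $\gamma$, and $w=\bar w$ there.
  All other entries of $w$ are in $[0,1]$.
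  Hence $w$ is a table and $S(w)\ge S(\bar w)$.
  By \eqref{eq:gamma}, $w\sim u$.

  \emph{Step 5: choosing the parameters.}
  Set
  \[
    n:=\left\lfloor(1-1/\ln N)N^{1/k}\right\rfloor,
    \qquad
    \ell:=\left\lfloor n/\ln^2N\right\rfloor.
  \]
  For large $N$ the size of $u$ is at most $N$.
  Make it exactly $N$ by adding to both $u$ and $w$
  observations composed of values used nowhere else.
  Since the graph is connected,
  in any table with the same margins
  an observation sharing a value with an added observation
  must coincide with it.
  So $u$ remains isolated, and $S(w)$ and $S(u)=0$ do not change.

  Let $A$ be the orbit of $u$.
  It is a fibre, and so $\UXP(A)=1$.
  The equality in \eqref{eq:core} and \eqref{eq:spread} give
  \[
    -\ln\URP(A)\ge S(w)\ge(m-k)n^k\ln\ell
    =\left(\frac mk-1\right)N\ln N-O(N\ln\ln N).
  \]
  The last statement of the theorem now follows
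  from Proposition~\ref{prop:upper}.
\end{proof}

\begin{remark}
  For data in $A$, every non-randomized exact conditional test of the model
  based on the contingency table returns the p-value 1,
  because there is no other table to compare with.
  Under randomness the same data fall into a critical region
  at level $N^{-(m/k-1+o(1))N}$.
  As in \cite{Vovk:2026}, this is a statement about the worst case.
\end{remark}

Together with Propositions~\ref{prop:upper} and~\ref{prop:junction},
the following corollary shows that, for $K=\infty$,
$\ln C_N$ is $\Theta(N)$ for the junction-tree models
and $\Theta(N\ln N)$ for all others.

\begin{corollary}\label{cor:dichotomy}
  If $K=\infty$ and $\HHH$ is not a junction-tree model,
  \[
    \ln C_N\ge\frac{N\ln N}{m-1}-O(N\ln\ln N).
  \]
  The coefficient $1/(m-1)$ is attained by $\HHH_{m,m-1}$.
\end{corollary}

\begin{proof}
  For $V'\subseteq V$, let $\HHH'$ consist of the maximal sets
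  among $c\cap V'$, $c\in\HHH$.
  Making the variables outside $V'$ constant
  turns a table for $\HHH'$ into a table for $\HHH$
  with the same $\left|\Phi(u)\right|$ and $\hat S(u)$.
  By Lemma~\ref{lem:duality}, $C_N$ for $\HHH$ is at least $C_N$ for $\HHH'$.

  A model is a junction-tree model if and only if
  each clique of its graph is contained in a cluster
  and the graph has no chordless cycle of length at least 4
  \cite{Beeri/etal:1983}.
  If the first condition fails,
  let $V'$ be a minimal clique not contained in a cluster.
  Then $\HHH'=\HHH_{m',m'-1}$ with $3\le m'\le m$.
  If the second condition fails,
  let $V'$ be a chordless cycle of length $m'\ge4$.
  Then $\HHH'$ is that cycle.
  In both cases $\HHH'$ is well connected,
  and Theorem~\ref{thm:infinite} gives the coefficients
  $1/(m'-1)$ and $m'/2-1$, respectively.
\end{proof}

\subsection{Finite observation spaces}
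\label{subsec:finite}

For a fixed $K<\infty$,
let $\alpha^-(K)$ and $\alpha^+(K)$ be the lower and upper limits
of $\ln C_N/\ln N$ as $N\to\infty$.
For junction-tree models both equal $d/2$.
In every model, $K-1\le d<K^m$.

\begin{theorem}\label{thm:finite}
  Fix the model and let $K\to\infty$.
  \begin{enumerate}[(a)]
  \item
    We always have $\alpha^+(K)\le2^{O(d)}$.
  \item
    If $\HHH$ is not a junction-tree model, $\alpha^-(K)\ge2^{\Omega(K)}$.
  \item
    If $\HHH=\HHH_{m,m-1}$ with $m\ge3$, so that $d=K^m-(K-1)^m-1$,
    then both $\alpha^-(K)$ and $\alpha^+(K)$ are $2^{\Theta(d)}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  For (a) we use the rounding argument of Cook et al.\ \cite{Cook/etal:1986}.
  Let $u$ be an integer table of size $N$, and let $\hat w\sim u$ maximize $S$.
  A vector in a linear subspace is a positive combination
  of vectors of minimal support in that subspace
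  that agree with it in sign wherever they are non-zero,
  and the number of terms need not exceed the number of coordinates
  \cite{Rockafellar:1969}.
  In this way we write $\hat w-u=\sum_j\lambda_jf_j$ with $f_j\sim0$
  and at most $K^m$ terms.
  The matrix of the map $f\mapsto(f_c)_{c\in\HHH}$ has rank $d+1$,
  and each of its columns consists of $r$ ones and some zeros.
  By Cramer's rule and Hadamard's inequality,
  we can scale each $f_j$ to have at most $d+2$ non-zero entries,
  all of them integers of absolute value at most $r^{(d+1)/2}$.

  Each entry of $u':=u+\sum_j\lfloor\lambda_j\rfloor f_j$
  lies between the corresponding entries of $u$ and $\hat w$.
  So $u'\sim u$ is an integer table, and
  \[
    \sum_z\left|\hat w(z)-u'(z)\right|\le E:=K^m(d+2)r^{(d+1)/2}.
  \]
  Since $\left|x\ln x-y\ln y\right|\le\left|x-y\right|(\ln N+1)+1$ on $[0,N]$,
  we have $\hat S(u')-S(u')\le E(\ln N+1)+K^m$.
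  Applying \eqref{eq:M} and \eqref{eq:core} to $u'$
  gives $\alpha^+(K)\le E+K^m$.

  For (b), the proof of Corollary~\ref{cor:dichotomy}
  allows us to assume that the model is well connected.
  We first allow infinitely many values and then count those that were used.
  Let $z_1$ be the only original observation.
  Attach valves $\kappa_0$ and $\kappa_1$ at it,
  with $\kappa_0(z_1)=1$ and $\kappa_1(z_1)=-1$.
  For $j=1,\dots,J-1$, choose $z_{j+1}$ with $\kappa_j(z_{j+1})=2$
  and attach $\kappa_{j+1}$ at it, with $\kappa_{j+1}(z_{j+1})=-1$.
  Let $Y_j$ be the part of the body of $\kappa_j$ where $\kappa_j<0$,
  and set $Y:=Y_1\cup\dots\cup Y_J$.
  Define $u$ by putting 1 at each element of $Y_0$
  and distributing the remaining $N-\left|Y_0\right|$ observations
  over $Y$ as evenly as possible.

  By \eqref{eq:many}, each table $w\sim u$
  has the form $w=u+\sum_{j=0}^J\theta_j\kappa_j$;
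  here $h=0$ because $h\sim0$ is supported by one observation.
  Each $\theta_j$ is an entry of $w$, and so are
  \[
    1-2\theta_0,
    \qquad
    w(z_1)=\theta_0-\theta_1,
    \qquad
    w(z_{j+1})=2\theta_j-\theta_{j+1}\quad(1\le j<J).
  \]
  If $w$ is an integer table,
  we get $\theta_0=0$ and then $\theta_1=\dots=\theta_J=0$.
  So $u$ is isolated.

  Now take $\theta_0:=1/2$ and $\theta_j:=2^{j-2}$ for $j\ge1$.
  For large $N$ this defines a table $w\sim u$.
  Outside $Y$ the entries of $u$ and $w$ do not depend on $N$.
  On $Y$ the entries of $u$ are $\Theta(N)$,
  and passing to $w$ reduces them by constants whose sum is at least $2^{J-2}$.
  Reducing such an entry by a constant $a$ increases $S$ by $a\ln N+O(1)$.
  The equality in \eqref{eq:core} now gives
  \begin{equation}\label{eq:chain}
    \ln C_N\ge S(w)-S(u)\ge2^{J-2}\ln N-O(1),
  \end{equation}
  where $J$ is fixed and $N\to\infty$.
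  Each variable takes at most $B(J+1)$ values in this construction,
  and so we can set $J:=\lfloor K/B\rfloor-1$.

  For (c), Lemma~\ref{lem:reuse} in Appendix~\ref{app:reuse} shows
  that in $\HHH_{m,m-1}$ the valves can share their values
  to such an extent that \eqref{eq:chain} holds
  with $J=\Omega(K^{m-1})=\Omega(d)$.
  The upper bound is (a).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The infinite form of de Finetti's theorem
does not distinguish between hypergraphical models,
but its finite counterpart does.
The exponential bound of \cite{Vovk:2026} for infinite observation spaces
extends to the junction-tree models and to no others.
The same is true of the rate $N^{d/2}$,
if it is required for all finite $K$.

Several questions remain open.
For $K=\infty$, we have found the coefficient of $N\ln N$ in $\ln C_N$
for well-connected models with $\rho=m/k$.
For a general model that is not a junction-tree model,
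our results place the limit points of $\ln C_N/(N\ln N)$
between $1/(m-1)$ and $\rho-1$ but do not determine them.
It is not clear whether the term $O(N\ln\ln N)$ in Theorem~\ref{thm:infinite}
can be replaced by $O(N)$.
It would also be interesting to know
whether Theorem~\ref{thm:finite}(c) holds for all well-connected models.

\begin{thebibliography}{99}
\small

\bibitem{Barber/etal:2016}
B.~Barber, D.~K\"uhn, A.~Lo, and D.~Osthus.
Edge-decompositions of graphs with high minimum degree.
\emph{Advances in Mathematics}, 288:337--385, 2016.

\bibitem{Bardet/etal:2018}
I.~Bardet, C.~Lancien, and I.~Nechita.
De Finetti reductions for partially exchangeable probability distributions.
arXiv:1801.05240, 2018.

\bibitem{Beeri/etal:1983}
C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis.
On the desirability of acyclic database schemes.
\emph{Journal of the ACM}, 30:479--513, 1983.

\bibitem{Chung/etal:1986}
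F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer.
Some intersection theorems for ordered sets and graphs.
\emph{Journal of Combinatorial Theory A}, 43:23--37, 1986.

\bibitem{Cook/etal:1986}
W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos.
Sensitivity theorems in integer linear programming.
\emph{Mathematical Programming}, 34:251--264, 1986.

\bibitem{Cover/Thomas:2006}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}.
Wiley, second edition, 2006.

\bibitem{DeLoera/Onn:2006}
J.~A. De Loera and S.~Onn.
All linear and integer programs are slim 3-way transportation programs.
\emph{SIAM Journal on Optimization}, 17:806--821, 2006.

\bibitem{Diaconis/Sturmfels:1998}
P.~Diaconis and B.~Sturmfels.
Algebraic algorithms for sampling from conditional distributions.
\emph{Annals of Statistics}, 26:363--397, 1998.

\bibitem{Fedorova/etal:2013}
V.~Fedorova, A.~Gammerman, I.~Nouretdinov, and V.~Vovk.
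Conformal prediction under hypergraphical models.
On-line Compression Modelling Project (New Series), Working Paper 9, 2013.

\bibitem{Fishburn/etal:1991}
P.~C. Fishburn, J.~C. Lagarias, J.~A. Reeds, and L.~A. Shepp.
Sets uniquely determined by projections on axes II: Discrete case.
\emph{Discrete Mathematics}, 91:149--159, 1991.

\bibitem{Geiger/etal:2006}
D.~Geiger, C.~Meek, and B.~Sturmfels.
On the toric algebra of graphical models.
\emph{Annals of Statistics}, 34:1463--1492, 2006.

\bibitem{Lauritzen:1988}
S.~L. Lauritzen.
\emph{Extremal Families and Systems of Sufficient Statistics}.
Springer, 1988.

\bibitem{Lauritzen:1996}
S.~L. Lauritzen.
\emph{Graphical Models}.
Oxford University Press, 1996.

\bibitem{vanLint/Wilson:2001}
J.~H. van Lint and R.~M. Wilson.
\emph{A Course in Combinatorics}.
Cambridge University Press, second edition, 2001.

\bibitem{Lovasz/etal:1989}
L.~Lov\'asz, M.~Saks, and A.~Schrijver.
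Orthogonal representations and connectivity of graphs.
\emph{Linear Algebra and its Applications}, 114/115:439--454, 1989.
Correction: 313:101--105, 2000.

\bibitem{Newman:2019}
A.~Newman.
Small simplicial complexes with prescribed torsion in homology.
\emph{Discrete and Computational Geometry}, 62:433--460, 2019.

\bibitem{Rockafellar:1969}
R.~T. Rockafellar.
The elementary vectors of a subspace of $R^N$.
In \emph{Combinatorial Mathematics and its Applications}, pages 104--127.
University of North Carolina Press, 1969.

\bibitem{Sullivant:2005}
S.~Sullivant.
Small contingency tables with large gaps.
\emph{SIAM Journal on Discrete Mathematics}, 18:787--793, 2005.

\bibitem{Vlach:1986}
M.~Vlach.
Conditions for the existence of solutions
of the three-dimensional planar transportation problem.
\emph{Discrete Applied Mathematics}, 13:61--78, 1986.

\bibitem{Vovk:2026}
V.~Vovk.
Exchangeability and randomness for infinite and finite sequences.
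arXiv:2512.22162, version of August 2026.
To appear in \emph{Statistical Science}.

\bibitem{Vovk/etal:2022}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, second edition, 2022.
\end{thebibliography}

\appendix
\section{A construction of valves}
\label{app:valves}

This appendix proves Lemma~\ref{lem:valve}.
In a well-connected model each variable has at least $k$ neighbours
and so belongs to at least two clusters.
Since no cluster equals $V$, it follows that $r\ge3$.
We first construct an $r$-dimensional array
and then translate it into a signed table.
A \emph{line in direction $i$} in a product of sets
is obtained by fixing all coordinates except the $i$th.

\subsection*{The array}

Triangulate the torus $(\Z/30\Z)^2$ by the triangles
\[
  \{(a,b),(a+1,b),(a,b+1)\}
  \quad\text{and}\quad
  \{(a+1,b),(a,b+1),(a+1,b+1)\},
\]
giving weight 1 to those of the first kind and $-1$ to those of the second.
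Each edge lies in one triangle of each kind,
and all 3-cycles of the resulting graph are triangles.
Colour the vertex $(a,b)$ by $(a-b)\bmod3$,
so that each triangle has one vertex of each colour.

Choose five \emph{special} triangles, with $b=0$ and $a=0,6,12,18,24$:
a triangle $T_0$ of weight 1, two more of weight 1, and two of weight $-1$.
Their pairwise distances in the graph are at least 5.
Glue the second to the third and the fourth to the fifth,
respecting the colours and adding the weights.
This produces one triangle of weight 2 and one of weight $-2$.
In view of the distances, no other edges are identified.
No new 3-cycles appear either:
if a 3-cycle contains a glued vertex,
its unglued vertices are all adjacent to the same special triangle,
and so it is the image of a 3-cycle of the torus.
The weights of the triangles containing any given edge still sum to zero.

Let $G_1,G_2,G_3$ be the colour classes after gluing,
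and regard the triangles as elements of $G_1\times G_2\times G_3$.
For $3<i\le r$, set $G_i:=\{0,1\}$.
Let $G:=G_1\times\dots\times G_r$,
let $\Delta$ be the set of all $g\in G$ for which $(g_1,g_2,g_3)$ is a triangle,
and let $o:=(T_0,0,\dots,0)$.
For $g\in\Delta$, define $\kappa(g)$ to be the weight of $(g_1,g_2,g_3)$
times $(-1)^{g_4+\dots+g_r}$, and set $\kappa:=0$ outside $\Delta$.
The array has three properties.
\begin{enumerate}[(i)]
\item
  The sum of $\kappa$ over each line is zero.
\item
  If all $r$ lines through $g\in G$ meet $\Delta$, then $g\in\Delta$.
\item
  If a function $h$ on $G\setminus\{o\}$ vanishes outside $\Delta$
  and sums to zero over each line not containing $o$,
  then $h$ is a multiple of $\kappa$ on $G\setminus\{o\}$.
\end{enumerate}
Property (i) is clear, and (ii) holds because all 3-cycles are triangles.

To check (iii), first consider the layer $g_4=\dots=g_r=0$.
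On two non-special triangles with a common edge, $h$ takes opposite values.
Any two non-special triangles are joined by a chain of such pairs,
since a special triangle can be bypassed
through the twelve triangles surrounding it.
So, after subtracting a multiple of $\kappa$,
we may assume that $h$ vanishes on the non-special triangles of this layer.
It then vanishes on the two glued triangles as well,
as we can see by summing over one of their edges.
The lines in directions $i>3$ now show that $h$ vanishes
on all triangles other than $T_0$ in all layers.
In each layer not containing $o$,
a line in direction 1 shows that $h$ also vanishes on $T_0$.

\subsection*{The signed table}

Let $c_1,\dots,c_r$ be the clusters.
With $g\in G$ associate the observation $\zeta(g)$ given by
\[
  \zeta(g)_v:=(g_i)_{i:v\notin c_i},
  \qquad v\in V.
\]
Identify the value $\zeta(o)_v$ with $z_v$,
and identify all other values $\zeta(g)_v$ with distinct fresh values.
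Since no cluster contains another,
$\zeta(g)_{c_i}$ determines, and is determined by,
the line through $g$ in direction $i$.
This projection contains a fresh value
if and only if that line does not contain $o$.
The map $\zeta$ is injective, and we use it to transfer $\kappa$ to $\mathbf{Z}$.
Property (i) says that $\kappa\sim0$.

Part (a) of the lemma is clear; for the other sign we use $-\kappa$.
For (b), take $g_4=\dots=g_r=1$
and let $(g_1,g_2,g_3)$ range over the triangles disjoint from $T_0$.
Then $\kappa(g)$ takes all four non-zero values,
and $g_i\ne o_i$ for all $i$.
So $\zeta(g)_v$ is fresh unless $v$ belongs to all clusters.

For (c), let $y\in\supp w$ be new; we claim that $y\in\zeta(\Delta)$.
Since $w$ is nonnegative and $w\sim f$,
each projection $y_c$, $c\in\HHH$, that contains a fresh value
is a projection of an element of $\zeta(\Delta)$.
Take a fresh value $y_v$.
For some $i$ with $v\notin c_i$, its $i$th component differs from $o_i$.
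If $v'\notin c_i$ is adjacent to $v$,
a cluster containing both shows that $y_{v'}$ has the same $i$th component
and so is also fresh.
As $V\setminus c_i$ is connected, all values of $y$ outside $c_i$ are fresh.

Every cluster $c_j$, $j\ne i$, meets $V\setminus c_i$,
and so $y_{c_j}$ is a projection of an element of $\zeta(\Delta)$.
These clusters cover $V$.
Therefore, $y_{c_i}$ either contains a fresh value or equals $z_{c_i}$,
and in both cases it is also such a projection.
For each $j$, adjacent variables outside $c_j$
thus agree on their $j$th component,
and by connectivity all variables outside $c_j$ do.
Hence $y=\zeta(g)$ for some $g\in G$.
All lines through $g$ meet $\Delta$, and the claim follows from (ii).

We can see that $w-f$ vanishes on the new observations outside $\zeta(\Delta)$.
Since $w-f\sim0$, the function $h(g):=(w-f)(\zeta(g))$
sums to zero over each line not containing $o$.
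Part (c) now follows from (iii).

\section{Reusing the values}
\label{app:reuse}

The following lemma completes the proof of Theorem~\ref{thm:finite}(c).
The idea of shrinking a chain of doubling devices by colouring its vertices
was used by Newman \cite{Newman:2019}
to construct small complexes with large torsion.
Here we must also ensure that no further integer tables appear,
and for this we use another quadratic function.

\begin{lemma}\label{lem:reuse}
  Let $\HHH=\HHH_{m,m-1}$, $m\ge3$, and let $J:=2(n^{m-1}-1)$, $n\ge2$.
  Then \eqref{eq:chain} holds for some $K=O(n)$, and hence for all larger $K$.
\end{lemma}

\begin{proof}
  Construct $u$ and $w$ as in the proof of Theorem~\ref{thm:finite}(b).
  By Lemma~\ref{lem:valve}(b), we can choose each $z_{j+1}$
  to consist of values that are fresh for $\kappa_j$.
  Let $\Sigma$ be the union of the supports of the valves;
  we only consider the values occurring in $\Sigma$.
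  Give \emph{index} $j$ to the values that are fresh for $\kappa_j$
  and index 0 to those of $z_1$.
  There are $O(1)$ values of each index,
  and the indices occurring in one element of $\Sigma$ differ by at most 1.

  List the points of the grid $\{1,\dots,n\}^{m-1}$ along a Hamiltonian path.
  Append to each of them an $m$th coordinate making the sum of coordinates 0,
  and call the results $p_0,p_2,\dots,p_J$.
  For odd $j$, let $p_j$ be the coordinatewise maximum
  of $p_{j-1}$ and $p_{j+1}$.
  The sum of the coordinates of each $p_j$ is 0 or 1,
  and consecutive points differ by 1 in exactly one coordinate.
  Distances will be measured in the maximum norm.
  For each $j$, only $O(1)$ indices $j'$ have $p_{j'}$ within distance 4 of $p_j$.
  By greedy colouring we can therefore give each value one of $O(1)$ colours
  so that different values have different colours
  whenever their indices $j,j'$ satisfy $\|p_j-p_{j'}\|_{\infty}\le4$.

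  Let $\phi$ replace each value of variable $v$ having index $j$
  by the pair consisting of $(p_j)_v$ and its colour.
  Each variable now takes $O(n)$ values.
  For an observation $x$ composed of such pairs,
  let $\pi(x)\in\Z^m$ be the vector of their first components,
  and let $\sigma(x)$ be the sum of these components.
  If the indices in $y\in\Sigma$ belong to $\{j,j+1\}$,
  then $\pi(\phi(y))$ is $p_j$ or $p_{j+1}$.
  In particular, $\sigma\in\{0,1\}$ on $\phi(\Sigma)$.

  Suppose $\sigma(x)\in\{0,1\}$,
  and $\phi(y)_c=x_c$ for some $y\in\Sigma$ and some cluster $c$.
  The vectors $\pi(x)$ and $\pi(\phi(y))$ agree in $m-1$ coordinates
  and so are within distance 1 of each other.
  Hence $\|p_j-\pi(x)\|_{\infty}\le2$ for each index $j$ occurring in $y$.
  All values whose indices satisfy this inequality have different colours.
  It follows that
  \begin{equation}\label{eq:lift}
    \text{for $v\in c$, the value $y_v$ is determined by $x$ and $v$ alone.}
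  \end{equation}
  Applying this to $x\in\phi(\Sigma)$,
  we see that $\phi$ is injective on the projection of $\Sigma$
  onto each cluster, and therefore on $\Sigma$.
  So the images of $u$ and $w$ satisfy
  $\phi(w)\sim\phi(u)$, $S(\phi(w))=S(w)$, and $S(\phi(u))=S(u)$.

  It remains to check that $\phi(u)$ is isolated.
  Let $u'\sim\phi(u)$ be an integer table.
  The function $\sigma(\sigma-1)$ is nonnegative,
  vanishes on $\supp\phi(u)$,
  and is a sum of functions of at most two variables.
  Any two variables share a cluster,
  and so this function also vanishes on $\supp u'$.
  For each $x\in\supp u'$ and each cluster $c$,
  there is $y\in\supp u$ with $\phi(y)_c=x_c$.
  By \eqref{eq:lift}, these projections $y_c$ fit together
  into one observation $\psi(x)$, and $\phi(\psi(x))=x$.
  The margins of $\psi(u')$ and $u$ on $c$
  are supported by the projection of $\Sigma$
  and have the same image under $\phi$.
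  Hence $\psi(u')\sim u$.
  Since $u$ is isolated, $\psi(u')=u$ and $u'=\phi(u)$.
\end{proof}
\end{document}
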